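\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title[Fairly priced bonds and no short sales]{Optimal Consumption with Fairly Priced Bonds and No Short Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Synowiec observed that an investor with utility $C^\alpha$, $0<\alpha<1$, who cannot sell short has no use for bonds without risk premium, if the short rate is a diffusion and bond prices decrease with it. We show how far this extends. Let the rate be a bounded, smooth, nowhere flat function of a smooth non-degenerate scalar diffusion, and let the discount rate exceed $\alpha$ times the supremum of the rate. Then bonds are useless to every such investor if the rate is itself Markov, and useful to almost every one if it is not. We also find the best bound on the gain for rates in a given interval. In mean-reverting Gaussian models with any number of factors and finite value, bonds are useless exactly when no two of them have negatively correlated returns. Buying bonds can even make a finite value infinite.
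\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a diffusion driven by a $d$-dimensional Brownian motion $W$, which generates the filtration $(\mathcal F_t)$, and let the short rate be $r_t=f(X_t)$. Bonds are \emph{fairly priced}: the bond with time $T$ to maturity costs $p(T,X_t)$, where
$$
p(T,x)=\E^x\e^{-\int_0^Tr_sds}.
$$
Denote the volatility of its return by $\varsigma(T,X_t)\in\R^d$. An investor consumes at a rate $C_t\ge0$ and keeps the fraction $w_t(T)\,dT$ of her wealth in bonds with time to maturity in $dT$. The rest is in the bank, so her wealth satisfies
\begin{equation}\label{V}
dV_t=(r_tV_t-C_t)dt+V_t\,\pi_t\cdot dW_t,\qquad
\pi_t=\int_0^\infty\varsigma(T,X_t)w_t(T)\,dT,
\end{equation}
with $V_0=v>0$. Controls are progressively measurable, with $\int(1+|\varsigma|)|w_t|\,dT<\infty$ and $\int_0^t|\pi_s|^2ds<\infty$. Given $\alpha\in(0,1)$ and $\gamma\in\R$, she maximizes the expectation of $\int\e^{-\gamma t}C_t^\alpha dt$, the integral being taken up to bankruptcy. We compare two problems.

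\medskip\noindent\textbf{Problem A} Only the bank account is available: $w=0$. The value is denoted by $K(x)v^\alpha$.

\medskip\noindent\textbf{Problem C$_+$} Bonds may be bought but not sold short: $w\ge0$. Borrowing from the bank is allowed. The value is denoted by $K_+(x)v^\alpha$.

\medskip
Both problems come from Synowiec \cite{Syn}, where $r$ is itself a scalar diffusion. In Section 3 of that paper it is observed that $K_+=K$ if bond prices are non-increasing functions of the rate. The investor would like to be richer when rates rise, and a long position in bonds does the opposite. Our aim is to find the limits of this reduction.

The main result, Theorem \ref{t-main}, is a converse. Let $X$ be a smooth non-degenerate scalar diffusion, and let $f$ be bounded, smooth and nowhere flat. If $r$ is Markov, then $K_+=K$ whenever $\gamma>\alpha\sup f$. If it is not, then $K_+>K$ for almost all such $(\alpha,\gamma)$, even when every bond price is a decreasing function of the current rate. So within this class the Markov assumption of \cite{Syn} cannot be weakened at all. Theorem \ref{t-size} gives the supremum of $K_+/K$ for rates in a given interval, and shows that it is as large as if short sales were allowed.

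For mean-reverting Gaussian models with $K<\infty$, Theorem \ref{t-gauss} shows that $K_+=K$ if and only if all bond returns are non-negatively correlated. Theorem \ref{t-inf} computes the critical discount rates of both problems in these models. They can differ.

Bond demand of long-term investors was studied in \cite{CV}, \cite{MS} and \cite{Wachter}, and portfolio constraints in \cite{CK}. Existence and verification results going well beyond \cite{Syn} are in \cite{GW}, \cite{GHH} and \cite{AGHH}. The closest recent result is \cite[Theorem 3.16]{AGHH}, which derives the sign of the hedging term from a sign condition on a Malliavin derivative. Like the observation in \cite{Syn}, it is a sufficient condition. We know of no earlier converse.

The proof of Theorem \ref{t-main} leads to an inverse problem: a critical point of $K$ that does not move with $(\alpha,\gamma)$ forces a symmetry of the model. Stationary critical points of the heat flow were studied in \cite{MaSa}, and Markov functions of Brownian motion in \cite{Walsh}. Here both the drift and $f$ are unknown. We combine a computation with Taylor series, a localization of the kind used in \cite{Simon}, and the idea of \cite{BK} of recovering a coefficient from a wave equation at time zero. The last idea needs weighted estimates, because our initial data degenerate at the critical points of $f$.

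\section{Preliminaries}

Put $q=1/(1-\alpha)$ and
$$
Z_t=\e^{-\gamma t+\alpha\int_0^tr_sds},\qquad
M_t=\e^{\int_0^t\pi_s\cdot dW_s-\frac12\int_0^t|\pi_s|^2ds}.
$$
If we write $C_t=v\e^{\int_0^tr_sds}M_t\xi_t$, then $V_t=v\e^{\int_0^tr_sds}M_t(1-\int_0^t\xi_sds)$. Consumption is therefore described by a \emph{plan}, that is, a progressively measurable $\xi\ge0$ with $\int_0^\infty\xi_tdt\le1$. We take $v=1$, and the expected utility is
$$
J(\xi,\pi)=\E^x\int_0^\infty Z_tM_t^\alpha\xi_t^\alpha\,dt .
$$
We call $\pi$ \emph{long-only} if it is given by \eqref{V} with $w\ge0$. The first lemma is the usual duality bound (cf. \cite{CK}).

\begin{lemma}\label{l-dual}
Let $\nu\in\R^d$ and $\mathcal E_t=\e^{\nu\cdot W_t-|\nu|^2t/2}$. If $\nu\cdot\pi_t\le0$ for all $t$, then
$$
J(\xi,\pi)\le\Big(\int_0^\infty\E^xZ_t^q\mathcal E_t^{-\alpha q}\,dt\Big)^{1-\alpha}.
$$
\end{lemma}

\noindent\textbf{Proof} The process $\mathcal E_tM_t(1-\int_0^t\xi_sds)+\int_0^t\mathcal E_sM_s\xi_sds$ is a non-negative local supermartingale. Hence $\E\int_0^\infty\mathcal E_tM_t\xi_tdt\le1$, and H\"older's inequality applies. $_\square$

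\medskip
With $\nu=0$ we get
\begin{equation}\label{N}
K\le K_+\le N^{1-\alpha},\qquad N(x):=\E^x\int_0^\infty Z_t^q\,dt .
\end{equation}
In \cite{Syn}, $N^{1-\alpha}$ is both the upper bound for $K$ and the value with unrestricted short sales.

From now until the end of Section \ref{s-proof} we assume the following.

\smallskip\noindent\textbf{(H.1)} $d=1$, and $X$ solves $dX_t=b(X_t)dt+\sqrt2\,dW_t$ in an open interval $\cO$, which it never leaves. Here $b\in C^\infty(\cO)$.

\smallskip\noindent\textbf{(H.2)} $f\in C^\infty(\cO)$ is bounded.

\smallskip\noindent\textbf{(H.3)} $f$ is nowhere flat: for each $x\in\cO$ there is $m\ge1$ with $f^{(m)}(x)\ne0$.

\smallskip
A change of variable brings any smooth positive diffusion coefficient to the form in \textbf{(H.1)}. Every non-constant analytic function satisfies \textbf{(H.3)}. We write
$$
Lu=u''+bu',\qquad R_\lambda h(x)=\E^x\int_0^\infty\e^{-\lambda t}h(X_t)dt,
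$$
and $\mathcal P=\{(\alpha,\gamma)\colon0<\alpha<1,\ \gamma>\alpha\sup f\}$.

We use three standard facts. First, for $h\in C_b(\cO)$ and $\lambda>0$, the function $R_\lambda h$ is the unique bounded $C^2$ solution to $(\lambda-L)u=h$. Second, if $I\subset\cO$ is a compact interval with $x$ in its interior, then
\begin{equation}\label{interior}
|u'(x)|\le c_I\sup_I(|u|+|Lu|).
\end{equation}
In particular, $h\mapsto(R_\lambda h)'(x)$ is a bounded functional on $C_b(\cO)$. Third, $p$ is smooth on $[0,\infty)\times\cO$ and $\partial_Tp=Lp-fp$. The bond volatility is $\varsigma=\sqrt2\,\partial_xp/p$.

\begin{lemma}\label{l-long}
Let $f'\ne0$ on a compact interval $I$. A bounded progressively measurable $\pi$ that vanishes when $X_t\notin I$ and satisfies $\pi_tf'(X_t)\le0$ is long-only. If $\sup|\pi|$ is small, it requires no borrowing.
\end{lemma}

\noindent\textbf{Proof} We have $\partial_xp(T,x)=-Tf'(x)+O(T^2)$ uniformly on $I$. For small $T_0$, the function $\varsigma f'$ is thus negative on $[T_0,2T_0]\times I$. Take $w_t$ to be the appropriate multiple of the indicator of $[T_0,2T_0]$. $_\square$

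\begin{prop}\label{p-hjb}
Let $(\alpha,\gamma)\in\mathcal P$ and $F(k)=(1-\alpha)k^{-\alpha q}$.

\noindent $i)$ $K$ is the unique $C^2$ solution to
\begin{equation}\label{hjb}
LK+(\alpha f-\gamma)K+F(K)=0
\end{equation}
with $0<\inf K\le\sup K<\infty$. The optimal consumption in Problem A is $C_t=K^{-q}(X_t)V_t$.

\noindent $ii)$ If $K'\,\partial_xp(T,\cdot)\le0$ for all $T$, then $K_+=K$.

\noindent $iii)$ If $K'f'<0$ at some point, then $K_+>K$ at every point, and a strict gain is possible without borrowing.

\noindent $iv)$ The map $(\alpha,\gamma)\mapsto K\in C_b(\cO)$ is real analytic on $\mathcal P$. It extends analytically to a neighbourhood of each point $(0,\gamma)$ with $\gamma>0$.
\end{prop}

\noindent\textbf{Proof} We use the iteration of \cite{Syn}. Let $\eta_0>0$ and $\eta_1$ be the infimum and the supremum of $\gamma-\alpha f$. Put $k_j=(q\eta_j)^{\alpha-1}$, so that $F(k_j)=\eta_jk_j$. For large $\lambda$, the derivative of $k\mapsto(\lambda-\gamma+\alpha f(x))k+F(k)$ on $[k_1,k_0]$ lies in $[0,\lambda-\eta_0]$. Hence
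\begin{equation}\label{T}
\mathcal Tk=R_\lambda\big((\lambda-\gamma+\alpha f)k+F(k)\big)
\end{equation}
is a contraction of $\{k\in C_b(\cO)\colon k_1\le k\le k_0\}$ into itself. Its fixed point solves \eqref{hjb}.

Let $k$ be any solution with $0<\inf k\le\sup k<\infty$, and put $c_t=C_t/V_t$. Before bankruptcy, the process $\e^{-\gamma t}V_t^\alpha k(X_t)+\int_0^t\e^{-\gamma s}C_s^\alpha ds$ has the drift
$$
\e^{-\gamma t}V_t^\alpha\big(c_t^\alpha-\alpha c_tk-F(k)+\Psi_t\big),\qquad
\Psi_t=\sqrt2\,\alpha\pi_tk'-\tfrac12\alpha(1-\alpha)\pi_t^2k .
$$
We have $c^\alpha-\alpha ck\le F(k)$, with equality at $c=k^{-q}$. By localization, $J\le k(x)$ whenever $\pi_tk'(X_t)\le0$.

Now let $c_t=k^{-q}(X_t)$, and let $\pi_t$ be a continuous compactly supported function of $X_t$. Then $\sup_{s\le t}V_s^\alpha$ is integrable and $\E\,\e^{-\gamma t}V_t^\alpha\le\e^{-\eta_0t}$. Therefore
\begin{equation}\label{gain}
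J=k(x)+\E^x\int_0^\infty\e^{-\gamma t}V_t^\alpha\Psi_t\,dt .
\end{equation}
Taking $\pi=0$ we obtain $k=K$, which proves $i)$ and $ii)$.

For $iii)$, take $\pi_t=\varepsilon(\chi K')(X_t)$, where $\chi\ge0$ is a bump function supported in an interval on which $K'f'<0$. Lemma \ref{l-long} applies. For small $\varepsilon>0$ we have $\Psi_t\ge0$, with strict inequality when $\chi(X_t)>0$. Since $X$ visits every open interval with positive probability, \eqref{gain} gives $J>K(x)$.

For fixed $\lambda$, the map \eqref{T} is analytic in $(\alpha,\gamma,k)$ on the set where $\alpha<1$ and $\inf k>0$. At the fixed point its derivative in $k$ has norm less than $1$. The same is true at $\alpha=0$, $k=1/\gamma$, if $0<\gamma\le\lambda$. The analytic implicit function theorem and the uniqueness in $i)$ give $iv)$. $_\square$

\section{Reduction of Problem C$_+$ to Problem A}

\begin{df}
The rate is \emph{Markov} if the law of $(r_t)_{t\ge0}$ under $\mathbb P^x$ depends on $x$ only through $f(x)$. A point $x_0$ is a \emph{centre of symmetry} if $\cO$ is symmetric about $x_0$ and
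$$
f(x_0+y)=f(x_0-y),\qquad b(x_0+y)=-b(x_0-y)
$$
whenever $x_0+y\in\cO$.
\end{df}

Here is our main result. It is proved in Section \ref{s-proof}.

\begin{theorem}\label{t-main}
Under \textbf{(H.1)}--\textbf{(H.3)} the following are equivalent.
\begin{itemize}
\item[(a)] The rate is Markov.
\item[(b)] $K_+=K$ on $\cO$ for every $(\alpha,\gamma)\in\mathcal P$.
\item[(c)] The set of $(\alpha,\gamma)\in\mathcal P$ such that $K_+(x)=K(x)$ for at least one $x$ is not Lebesgue null.
\item[(d)] The set of $(\alpha,\gamma)\in\mathcal P$ such that $K'f'\ge0$ on $\cO$ is not Lebesgue null.
\item[(e)] Every local extremum point of $f$ is a centre of symmetry.
\end{itemize}
If these conditions fail, then for $(\alpha,\gamma)$ outside a relatively closed null subset of $\mathcal P$ we have $K_+>K$ everywhere, and a strict gain is possible without borrowing.
\end{theorem}

The inequality in (d) concerns Problem A alone. It says that the optimal ratio of consumption to wealth never moves in the same direction as the rate.

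\begin{remark}
The dependence of bond prices on the rate does not decide whether $K_+=K$. For $\varepsilon\in[0,1]$ let $r_t=1+\cos X_t$, where
$$
dX_t=-\varepsilon\cos X_t\,dt+\sqrt{2(2-\cos X_t+\varepsilon\sin X_t)}\,dW_t .
$$
After a change of variable, \textbf{(H.1)}--\textbf{(H.3)} hold. The generator maps $f=1+\cos$ to $(f-1)(f-3)$, so by the Feynman--Kac formula
$$
p(T,X_t)=\tfrac12(3-r_t)\e^{-T}+\tfrac12(r_t-1)\e^{-3T}.
$$
This is a rational model in the sense of \cite{FH}, \cite{FLT}. The price is a strictly decreasing function of $r_t$, and the function does not depend on $\varepsilon$.

For $\varepsilon=0$ condition (e) holds, so bonds are useless for all $(\alpha,\gamma)\in\mathcal P$. For $\varepsilon>0$ the states $\pm\pi/2$ have the same rate, but $d\langle r\rangle_t/dt$ equals $4\pm2\varepsilon$ there. Hence (a) fails, and bonds are useful for almost all $(\alpha,\gamma)\in\mathcal P$.
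\end{remark}

\begin{remark}
Hypothesis \textbf{(H.3)} cannot be dropped. Let $\cO=\R$ and $b=0$, and let $f$ be smooth, bounded, non-decreasing and zero exactly on $(-\infty,0]$. The rate is not Markov. But $K$ and $-p(T,\cdot)$ are non-decreasing, so $K_+=K$ by Proposition \ref{p-hjb}, whose proof does not use \textbf{(H.3)}.
\end{remark}

\section{Analytical tools}

This section proves the following statement, which does not involve control.

\begin{prop}\label{p-sym}
Let $0\in\cO$ be a local extremum point of $f$, and suppose that
\begin{equation}\label{neu}
(R_\lambda f)'(0)=\big(R_\lambda(fR_\lambda f)\big)'(0)=0\qquad\text{for all }\lambda>0 .
\end{equation}
Then $0$ is a centre of symmetry.
\end{prop}

By the resolvent identity, the first condition in \eqref{neu} implies
\begin{equation}\label{R2}
(R_\lambda^2f)'(0)=0\qquad\text{for all }\lambda>0 .
\end{equation}
Replacing $f$ by $f-c$ adds $-cR_\lambda^2f-c\lambda^{-1}R_\lambda f+c^2\lambda^{-2}$ to $R_\lambda(fR_\lambda f)$. So \eqref{neu} is preserved when a constant is subtracted from $f$.

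We first pass to wave equations. Let $\ell\le\infty$ be the distance from $0$ to the boundary of $\cO$, and fix $T\in(0,\ell)$. Choose $\tilde b,\tilde f\in C_0^\infty(\R)$ equal to $b,f$ on $[-T,T]$, and put $\tilde L=\partial_x^2+\tilde b\,\partial_x$. Let $G,H$ solve, on $\R^2$,
$$
G_{tt}=\tilde LG,\qquad H_{tt}=\tilde LH+\tilde fG,
$$
with $G=\tilde f$ and $G_t=H=H_t=0$ at $t=0$. These functions are smooth and even in $t$. By the standard energy estimates, each of their derivatives grows at most exponentially in $|t|$, uniformly in $x$. On $[-T,T]$ the equations give
\begin{equation}\label{jets}
\partial_t^{2n}G(0,\cdot)=L^nf,\qquad
\partial_t^{2n+2}H(0,\cdot)=\sum_{k=0}^nL^{n-k}(fL^kf).
\end{equation}

\begin{lemma}\label{l-wave}
If \eqref{neu} holds, then $G_x(t,0)=H_x(t,0)=0$ for $|t|\le T$.
\end{lemma}

\noindent\textbf{Proof} For large $z$ define
$$
d_1=R_{z^2}f-\frac1z\int_0^\infty\e^{-zt}G\,dt,\qquad
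d_2=R_{z^2}(fR_{z^2}f)-\frac1z\int_0^\infty\e^{-zt}H\,dt .
$$
On $[-T,T]$ these functions are bounded uniformly in $z$, and they satisfy $(z^2-L)d_1=0$ and $(z^2-L)d_2=fd_1$. Put $\zeta=z-1-\sup|\tilde b|$ and $\omega(x)=\cosh(\zeta x)/\cosh(\zeta T)$. Then $(z^2-L)\omega\ge\omega$. The maximum principle, applied to $d_1$ and then to $d_2$, gives $|d_1|+|d_2|\le c\,\omega$ with $c$ independent of $z$.

By \eqref{interior} on small intervals around $0$, we get $d_j'(0)=O(\e^{-zS})$ for every $S<T$. Let $\varphi$ be $G_x(\cdot,0)$ or $H_x(\cdot,0)$. In view of \eqref{neu}, the entire function
$$
z\mapsto\int_0^S\e^{z(S-t)}\varphi(t)\,dt
$$
is bounded on the positive real axis. It is of exponential type and bounded for $\operatorname{Re}z\le0$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants it is bounded, hence constant. Letting $z\to-\infty$ shows that it is zero. Thus $\varphi=0$ on $[0,S]$. $_\square$

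\begin{lemma}\label{l-taylor}
Under the assumptions of Proposition \ref{p-sym}, the Taylor series of $b$ at $0$ is odd and that of $f$ is even.
\end{lemma}

\noindent\textbf{Proof} We work with formal series at $0$ and normalize $f(0)=0$. Then $f=u_0x^m+\cdots$ with $u_0\ne0$ and $m\ge2$ even. Put $\Lambda_n(h)=(L^nh)'(0)$. By Lemma \ref{l-wave} and \eqref{jets},
\begin{equation}\label{formal}
\Lambda_n(f)=0,\qquad\sum_{k=0}^n\Lambda_{n-k}(fL^kf)=0,\qquad n\ge0 .
\end{equation}
Since $L$ lowers degrees by at most $2$, and only $\partial_x^2$ lowers them by $2$,
\begin{equation}\label{odd}
\Lambda_n(x^j)=0\ \text{ for }j>2n+1,\qquad\Lambda_n(x^{2n+1})=(2n+1)!.
\end{equation}
Suppose that the even part of $b$ is not zero, and let $\delta x^i/i!$ be its lowest term.

\smallskip\textbf{Step 1.} Let $j$ be even. A term in the expansion of $L^nx^j$ can be odd only if it contains a factor from the even part of $b$. Its degree is then at least $j+(i-1)-2(n-1)$. Hence $\Lambda_n(x^j)=0$ for $2n<j+i$. For $2n=j+i$ only products of one factor $\delta(x^i/i!)\partial_x$ and $n-1$ factors $\partial_x^2$ contribute, and
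$$
\Lambda_n(x^j)=\delta\,j!\,S(j),\qquad S(j)=\sum_{l<j,\ l\text{ odd}}\binom{i+l}{i}.
$$
Put $\kappa(j)=j!\,S(j)/(j+i+1)!$, so that $\kappa(0)=0$.

Let $\mathcal H_j$ be the space of series whose even part is $O(x^j)$ and whose odd part is $O(x^{j+i+1})$. If $h\in\mathcal H_j$ has the coefficient $u$ at $x^j$ and $\hat u$ at $x^{j+i+1}$, then by the above and \eqref{odd},
\begin{equation}\label{lead}
\Lambda_n(h)=\begin{cases}0,&2n<j+i,\\
(j+i+1)!\,(\hat u+\delta\kappa(j)u),&2n=j+i.\end{cases}
\end{equation}

\smallskip\textbf{Step 2.} We claim that
\begin{equation}\label{subadd}
\kappa(j+j')<\kappa(j)+\kappa(j')\qquad\text{for even }j,j'\ge2 .
\end{equation}
Let $\theta(j)$ be the share of the terms with odd $l$ in $\sum_{l=0}^{j-1}\binom{i+l}{i}=\binom{i+j}{i+1}$. Group the terms in pairs $(l-1,l)$ with $l$ odd. The ratio of the second term of a pair to the first is $(i+l)/l$, which is non-increasing in $l$. So $\theta$ is non-increasing, and
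$$
\frac{\kappa(j)}{j}=\frac{\theta(j)}{(i+1)!\,(j+i+1)}
$$
is strictly decreasing. This gives \eqref{subadd}.

\smallskip\textbf{Step 3.} Suppose that $h=O(x^j)$ with $j$ even, and that $\Lambda_n(h)=0$ for all $n$. If the lowest odd term of $h$ had degree $2n+1<j+i+1$, then \eqref{odd} and Step 1 would give $\Lambda_n(h)\ne0$. Hence $h\in\mathcal H_j$, and $\hat u=-\delta\kappa(j)u$ by \eqref{lead}.

By \eqref{formal} this applies to every $L^kf$. Fix $n=m+i/2$. For $k\le m/2$ we take $j=m-2k$, and the coefficient of $x^j$ in $L^kf$ is $u_k=u_0\,m!/j!$. The product $fL^kf$ then lies in $\mathcal H_{m+j}$, with
$$
u=u_0u_k,\qquad\hat u=-\delta u_0u_k\big(\kappa(m)+\kappa(j)\big).
$$
Since $2(n-k)=m+j+i$, formula \eqref{lead} gives
$$
\Lambda_{n-k}(fL^kf)=(m+j+i+1)!\,\delta u_0u_k\big(\kappa(m+j)-\kappa(m)-\kappa(j)\big).
$$
For $k>m/2$ we have $L^kf\in\mathcal H_0$, so $fL^kf\in\mathcal H_m$. As $2(n-k)<m+i$, it follows that $\Lambda_{n-k}(fL^kf)=0$.

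All products $u_0u_k$ are positive. By \eqref{subadd}, every term of the sum in \eqref{formal} is zero or has the sign of $-\delta$, and the term with $k=0$ is not zero. This is a contradiction, so the series of $b$ is odd.

Consequently every $\Lambda_n$ vanishes on even series. By \eqref{formal} and \eqref{odd}, the series of $f$ has no odd term. $_\square$

\medskip
To pass from series to functions we solve the wave equation in the direction of $x$. Write $\Box=\partial_t^2-L$ and
$$
\mathcal D(x_1,y)=\{(t,x)\colon x\ge x_1,\ |t|+x-x_1\le y\}.
$$

\begin{lemma}\label{l-side}
Let $[x_1,x_1+y]\subset[-T,T]$. Let $U$ be smooth on $\mathcal D=\mathcal D(x_1,y)$, with $U=U_x=0$ for $x=x_1$. Then on $\mathcal D$ we have $|U|\le y\sup_{\mathcal D}|U_x|$ and
$$
|U_x(t,x)|\le\e^{y\sup|\tilde b|}\int_{x_1}^x\sup_{t'\colon(t',s)\in\mathcal D}|\Box U(t',s)|\,ds .
$$
\end{lemma}

\noindent\textbf{Proof} The first bound is clear. Put $g=U_{xx}-U_{tt}=-\Box U-bU_x$. By d'Alembert's formula,
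$$
U_x(t,x)=\frac12\int_{x_1}^x\big(g(t+x-s,s)+g(t-x+s,s)\big)ds .
$$
Take the supremum over $t$ and apply Gronwall's lemma. $_\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p-sym}} Write $\bar h(x)=h(-x)$ and $\Delta h=h-\bar h$, also for functions of $(t,x)$. The symbols $\bar h'$ and $\bar h_x$ denote derivatives of $\bar h$. Put $\beta=b+\bar b$. Since $L\bar h=\overline{Lh}+\beta\bar h'$, for $|x|\le T$ we have
\begin{equation}\label{diff}
\Box\Delta G=\beta\bar G_x,\qquad
\Box\Delta H=\beta\bar H_x+f\,\Delta G+\bar G\,\Delta f .
\end{equation}
By Lemma \ref{l-wave}, $\Delta G$ and $\Delta H$ vanish together with their $x$-derivatives for $x=0$, $|t|\le T$.

\smallskip\textbf{Step 1.} By Lemma \ref{l-taylor}, $\beta(0)=0$. Let
$$
x_1=\sup\{y\in[0,\ell)\colon\beta=0\text{ on }[0,y]\}.
$$
On $\mathcal D(0,T)\cap\{x\le x_1\}$, Lemma \ref{l-side} and \eqref{diff} give $\Delta G=0$. Hence $\Delta f=0$ there, and then $\Delta H=0$. As $T<\ell$ is arbitrary, $\Delta f=0$ on $[0,x_1)$.

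\smallskip\textbf{Step 2.} We show that $x_1=\ell$. Suppose not, and take $T\in(x_1,\ell)$. Both $\beta$ and $\Delta f$ vanish to infinite order at $x_1$. This follows from Step 1 if $x_1>0$, and from Lemma \ref{l-taylor} if $x_1=0$.

Subtract a constant so that $f(x_1)=0$, and construct $G,H$ for this $f$. By \textbf{(H.3)}, $f$ and $\bar f$ have zeros of the same finite order $m\ge1$ at $x_1$. By \eqref{jets}, $\bar G$ vanishes to order at least $m$, and $\bar H$ to order at least $2m+2$, at the point $(0,x_1)$.

For small $y>0$ put $\phi(y)=\int_{x_1}^{x_1+y}|\beta(s)|ds$. The following bounds hold on $\mathcal D(x_1,y)$ with constants independent of $y$; negative exponents are allowed. We have $\partial_t^k\bar G_x=O(y^{m-k-1})$. Differentiate the first equation in \eqref{diff} $k$ times in $t$ and apply Lemma \ref{l-side}. For $k=0,2,4$ this gives
\begin{equation}\label{dG}
\partial_x\partial_t^k\Delta G=O(y^{m-k-1}\phi(y)),\qquad
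\partial_t^k\Delta G=O(y^{m-k}\phi(y)).
\end{equation}
In particular, $\Delta f=O(y^m\phi(y))$. The second equation in \eqref{diff} now yields
$$
\Box\,\partial_t^4\Delta H=O\big(y^{2m-3}|\beta(x)|+y^{2m-4}\phi(y)\big),
$$
and by Lemma \ref{l-side},
\begin{equation}\label{dH}
\partial_x\partial_t^4\Delta H=O(y^{2m-3}\phi(y)).
\end{equation}

Let $a=Lf$. By \eqref{jets}, $\partial_t^4H(0,\cdot)=3fa+2(f')^2$. Moreover, $f''=a-bf'$ and $\bar f''=\bar a-(b-\beta)\bar f'$. Hence, at $t=0$,
$$
\begin{aligned}
4\beta(\bar f')^2={}&-\partial_x\partial_t^4\Delta H+7(f'a-\bar f'\bar a)\\
&+3(fa'-\bar f\bar a')-4b\big((f')^2-(\bar f')^2\big).
\end{aligned}
$$
The functions $f,f',a,a'$ are $O(y^m)$, $O(y^{m-1})$, $O(y^{m-2})$, $O(y^{m-3})$ respectively, and so are $\bar f,\bar f',\bar a,\bar a'$. By \eqref{dG} with $k=0,2$, the four differences obey the same bounds with an extra factor $\phi(y)$. Together with \eqref{dH}, this shows that the right-hand side is $O(y^{2m-3}\phi(y))$.

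At $x=x_1+y$ the factor $(\bar f')^2$ is of exact order $y^{2m-2}$. Therefore $y\phi'(y)\le c\,\phi(y)$ for some constant $c$ and all small $y$. So $y^{-c}\phi(y)$ is non-increasing. It tends to $0$ as $y\downarrow0$, because $\beta$ vanishes to infinite order at $x_1$. Thus $\phi=0$ near $0$, contrary to the definition of $x_1$.

\smallskip\textbf{Step 3.} We now know that $b$ is odd and $f$ is even on $(-\ell,\ell)$. Suppose that $\cO\ne(-\ell,\ell)$. Then $\ell<\infty$, one of the points $\pm\ell$ lies in $\cO$, and the other is an endpoint of $\cO$. By oddness, $b$ is bounded near that endpoint. So $X$ reaches it with positive probability, contrary to \textbf{(H.1)}. $_\square$

\section{Proof of Theorem \ref{t-main}}\label{s-proof}

\textbf{(a)$\Rightarrow$(b).} This is the argument of \cite{Syn}, with the monotonicity supplied by a coupling. Let $f(x)\le f(y)$. Run independent copies of $X$ from $x$ and $y$. From the first time at which the two rates agree, replace the second rate by the first. By (a) and the strong Markov property, the law of the second rate is unchanged. By continuity of paths, it now dominates the first.

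Let $\mathcal M$ be the set of $h\in C_b(\cO)$ such that $f(x)\le f(y)$ implies $h(x)\le h(y)$. Its elements are non-decreasing functions of $f$. The coupling shows that $-p(T,\cdot)\in\mathcal M$ and $R_\lambda\mathcal M\subset\mathcal M$. The expression $(\lambda-\gamma+\alpha f)k+F(k)$ in \eqref{T} is non-decreasing in both $f$ and $k\in[k_1,k_0]$. So the iterates $\mathcal T^nk_1$ lie in $\mathcal M$, and so does their limit $K$. Hence
$$
\big(K(x)-K(y)\big)\big(p(T,x)-p(T,y)\big)\le0\qquad\text{for all }x,y .
$$
Letting $y\to x$ gives $K'\partial_xp\le0$, and Proposition \ref{p-hjb} $ii)$ applies.

\smallskip\textbf{(b)$\Rightarrow$(c)$\Rightarrow$(d).} The first implication is trivial. The second follows from Proposition \ref{p-hjb} $iii)$.

\smallskip\textbf{(d)$\Rightarrow$(e).} Take a local extremum point of $f$, which we may assume to be $0$. By \textbf{(H.3)}, $f'$ changes sign strictly at $0$, so $K'f'\ge0$ forces $K'(0)=0$. By Proposition \ref{p-hjb} $iv)$ and the identity $K=\mathcal TK$, the number $K'(0)$ is an analytic function of $(\alpha,\gamma)$ on the connected set $\mathcal P$. By (d) its zero set is not null. Hence it vanishes identically.

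Fix $\gamma>0$ and put $k=(q\gamma)^{1-\alpha}K$. Equation \eqref{hjb} becomes
$$
k=R_\gamma(\alpha fk+\gamma k^{-\alpha q}).
$$
The argument of $R_\gamma$ is analytic in $\alpha$ near $0$, with values in $C_b(\cO)$. Comparing powers of $\alpha$ gives
$$
k=1+\alpha R_\gamma f+\alpha^2\big(R_\gamma(fR_\gamma f)-\gamma R_\gamma^2f\big)+\cdots,
$$
and this series may be differentiated term by term at $x=0$. Since $k'(0)=0$ for small $\alpha>0$, we obtain $(R_\gamma f)'(0)=0$ for all $\gamma>0$. Then \eqref{R2} holds, and the coefficient of $\alpha^2$ gives the second condition in \eqref{neu}. Proposition \ref{p-sym} yields (e).

\smallskip\textbf{(e)$\Rightarrow$(a).} By \textbf{(H.3)}, the zeros of $f'$ are isolated. If $f$ has no local extremum, it is injective and (a) is trivial. If it has exactly one, at $x_0$, it is an injective function of $|x-x_0|$. Otherwise take two consecutive extremum points. Then $f$ is injective on the interval between them, and the images of this interval under the group generated by the two reflections cover $\R$.

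In each case, $f(x)=f(y)$ implies that $x$ is carried to $y$ by a composition of reflections in centres of symmetry. Such maps preserve both $f$ and the generator of $X$. This proves (a).

\smallskip
Finally, suppose that (e) fails at an extremum point $x_0$. The argument above shows that the zero set of $K'(x_0)$ is a relatively closed null subset of $\mathcal P$. Outside this set, $K'f'<0$ on one side of $x_0$, and Proposition \ref{p-hjb} $iii)$ gives the last assertion. $_\square$

\section{Invariant interval models}

We now measure the possible gain. Fix $r_-<r_+$ and $\gamma>\alpha r_+$, and put
$$
n_\pm=\frac{1-\alpha}{\gamma-\alpha r_\pm},\qquad
\Theta=\max_{0\le y\le1}\frac{\big((1-y)n_-+yn_+\big)^{1-\alpha}}{(1-y)n_-^{1-\alpha}+yn_+^{1-\alpha}} .
$$
Constants of this kind are classical in reverse inequalities for power means \cite{Specht}. Note that $\Theta\to\infty$ as $\gamma\downarrow\alpha r_+$, since for fixed $y>0$ the ratio tends to $y^{-\alpha}$.

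\begin{theorem}\label{t-size}
If the rate takes values in $(r_-,r_+)$, then
$$
\Theta^{-1}N^{1-\alpha}\le K\le K_+\le N^{1-\alpha}.
$$
The supremum of $K_+(x)/K(x)$ over such models satisfying \textbf{(H.1)}--\textbf{(H.3)}, and over initial states, equals $\Theta$. The supremum of $N^{1-\alpha}(x)/K(x)$ equals $\Theta$ even if $f$ is required to be strictly increasing.
\end{theorem}

\noindent\textbf{Proof} \textbf{Step 1.} Put $c_t=q(\gamma-\alpha r_t)$ and $\xi_t=c_tZ_t^q$. This is the myopic plan. Since $Z_t^q=\e^{-\int_0^tc_sds}$, the measure $\xi_t\,dt\,d\mathbb P^x$ is a probability. Under it, $1/c_t\in[n_-,n_+]$ has mean $N(x)$, and $(1/c_t)^{1-\alpha}$ has mean $J(\xi,0)$. A concave function lies above its chord. So if $N(x)=(1-y)n_-+yn_+$, then
$$
K(x)\ge(1-y)n_-^{1-\alpha}+yn_+^{1-\alpha}\ge\Theta^{-1}N^{1-\alpha}(x).
$$
The other inequalities are \eqref{N}.

\smallskip\textbf{Step 2.} Let $x\in(0,1)$ attain the maximum defining $\Theta$, and write $n(y)=(1-y)n_-+yn_+$. Let $dY_t=Y_t(1-Y_t)dW_t$ with $Y_0=x$. This martingale stays in $(0,1)$ and converges to $Y_\infty\in\{0,1\}$, with $\E Y_\infty=x$. Let $f\colon(0,1)\to(r_-,r_+)$ be smooth and nowhere flat, with $f(0+)=r_-$ and $f(1-)=r_+$. Take $X_t=Y_{jt}$. After a change of variable, \textbf{(H.1)}--\textbf{(H.3)} hold.

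As $j\to\infty$, we have $1/c_t\to n(Y_\infty)$ for each $t>0$. By dominated convergence, $N(x)\to n(x)$. By H\"older's inequality along each path,
$$
K(x)\le\E\Big(\int_0^\infty Z_t^qdt\Big)^{1-\alpha}\longrightarrow\E\,n(Y_\infty)^{1-\alpha}=\Theta^{-1}n(x)^{1-\alpha}.
$$
Taking $f$ affine proves the last assertion.

\smallskip\textbf{Step 3.} Now choose $f$ so that, in addition, $f'<0$ on $I=[\varepsilon,1-\varepsilon]$, where $\varepsilon<\min(x,1-x)$. Let $\tau$ be the exit time of $Y$ from $I$. The martingale $M_t=n(Y_{jt\wedge\tau})/n(x)$ has bounded non-negative volatility, which vanishes after the exit. By Lemma \ref{l-long} it comes from a long-only portfolio. With the myopic plan,
$$
K_+(x)\ge\E\int_0^\infty M_t^\alpha c_t^\alpha Z_t^q\,dt\longrightarrow
n(x)^{-\alpha}\,\E\big[n(Y_\tau)^\alpha n(Y_\infty)^{1-\alpha}\big]
$$
as $j\to\infty$. When $\varepsilon\to0$ we have $Y_\tau\to Y_\infty$, so the right-hand side tends to $n(x)^{1-\alpha}$. Together with Step 2, this shows that $K_+(x)/K(x)$ comes arbitrarily close to $\Theta$. $_\square$

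\section{Multi-factor Vasicek model}\label{s-gauss}

With several factors the reduction can hold for non-Markov rates. Let $X$ take values in $\R^n$, with
\begin{equation}\label{ou}
dX_t=(a-BX_t)dt+\Sigma\,dW_t,\qquad r_t=l\cdot X_t,
\end{equation}
where all eigenvalues of $B$ have positive real parts. The matrix $\Sigma$ may be degenerate. Put $D(t)=\int_0^t\e^{-uB^\top}l\,du$ and $s(t)=\Sigma^\top D(t)$. These functions are Lipschitz and converge exponentially fast to limits $D_\infty$ and $s_\infty$. We have
\begin{equation}\label{intr}
\int_0^tr_u\,du=x\cdot D(t)+\int_0^ta\cdot D(u)\,du+\int_0^ts(t-u)\cdot dW_u .
\end{equation}
Hence $\varsigma(T,x)=-s(T)$, and $s(S)\cdot s(T)$ is the instantaneous covariance of two bond returns.

\begin{theorem}\label{t-gauss}
Consider the model \eqref{ou}, with any $\alpha\in(0,1)$, $\gamma$ and $x$.

\noindent $i)$ If $s(S)\cdot s(T)\ge0$ for all $S,T>0$, then $K_+(x)=K(x)$.

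\noindent $ii)$ Otherwise $K_+(x)>K(x)$ whenever $K(x)<\infty$, and a strict gain is possible without borrowing.
\end{theorem}

\noindent\textbf{Proof} Suppose that $\int_0^\infty|\pi_u|^2du$ is bounded. By Girsanov's theorem, $\tilde W=W-\alpha\int_0^\cdot\pi_udu$ is an $(\mathcal F_t)$-Brownian motion under a measure $\mathbb Q\sim\mathbb P$. Let $\tilde Z$ be defined as $Z$, with $\tilde W$ in place of $W$ in \eqref{intr}. Then
\begin{equation}\label{girs}
\begin{aligned}
J(\xi,\pi)&=\E_{\mathbb Q}\int_0^\infty\tilde Z_t\xi_t^\alpha\e^{\Gamma_t}dt,\\
\Gamma_t&=\int_0^t\Big(\alpha^2s(t-u)\cdot\pi_u-\tfrac12\alpha(1-\alpha)|\pi_u|^2\Big)du .
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Proof of i)} By stopping $\pi$ and using Fatou's lemma, it suffices to consider long-only $\pi$ as above. For these, $\Gamma\le0$. Let $\bar\xi$ be the optional projection of $\xi$, under $\mathbb Q$, on the filtration of $\tilde W$. The increments of $\tilde W$ after time $t$ are independent of $\mathcal F_t$, so $\bar\xi_t=\E_{\mathbb Q}(\xi_t\,|\,\tilde W_u,\,u\ge0)$. Hence $\int_0^\infty\bar\xi_tdt\le1$. By Jensen's inequality,
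$$
J(\xi,\pi)\le\E_{\mathbb Q}\int_0^\infty\tilde Z_t\bar\xi_t^\alpha dt\le K(x).
$$

\noindent\textbf{Proof of ii)} The idea is to find states in which most of the utility comes from dates at which a bond purchase makes $\Gamma$ positive.

There is an average $\bar s$ of $s$ over a short interval of maturities such that $g(t)=-\bar s\cdot s(t)$ has a positive supremum $g^*$. For $\rho>0$ consider the event
$$
A=\{|X_1-\E X_1+\rho\Sigma\bar s|<1\}.
$$
The range of the covariance matrix of $X_1$ contains that of $\Sigma$, so $\mathbb P(A)>0$. On $A$, by \eqref{intr},
\begin{equation}\label{shift}
Z_{1+t}=Z_1Z_t'\,\e^{\alpha\rho g(t)+O(1)}.
\end{equation}
Here $Z'$ is a copy of $Z$ built from the increments of $W$ after time $1$, and $O(1)$ is uniform in $t$ and $\rho$. For a plan $\xi$ put
$$
Y=1-\int_0^1\xi_tdt,\quad\Upsilon(\xi)=\E[1_AZ_1Y^\alpha],\quad
\mu_\xi(dt)=\E[1_AZ_{1+t}\xi_{1+t}^\alpha]\,dt,
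$$
and let $|\mu_\xi|$ be the total mass of $\mu_\xi$ on $[0,\infty)$.

\smallskip\textbf{Step 1.} Conditionally on $\mathcal F_1$, the expectation of $\int_0^\infty Z'_t\xi^\alpha_{1+t}dt$ is at most $K(x)Y^\alpha$. So \eqref{shift} gives
\begin{equation}\label{up}
\mu_\xi(g\le g^*/2)\le c_1\e^{\alpha\rho g^*/2}\Upsilon(\xi),\qquad
|\mu_\xi|\le c_1\e^{\alpha\rho g^*}\Upsilon(\xi).
\end{equation}
Fix a bounded interval $I$ on which $g>3g^*/4$. Modify $\xi$ on $A\times[1,\infty)$ by spending $Y$ uniformly over $1+I$. The modified plan earns at most $K(x)$, so
\begin{equation}\label{low}
|\mu_\xi|\ge c_2\e^{3\alpha\rho g^*/4}\Upsilon(\xi)-\big(K(x)-J(\xi,0)\big).
\end{equation}
The constants $c_1,c_2>0$ do not depend on $\rho$ or $\xi$. Fix $\rho$ so large that
$$
c_3:=\tfrac14g^*c_2\e^{3\alpha\rho g^*/4}-2c_1\sup|g|\,\e^{\alpha\rho g^*/2}>0 .
$$

\textbf{Step 2.} Let $J(\xi^j,0)\to K(x)$. We claim that $\Upsilon_0=\liminf\Upsilon(\xi^j)$ is positive. If not, then $|\mu_{\xi^j}|\to0$ along a subsequence, by \eqref{up}. For $\eta\in(0,1)$ consider the plan equal to $\eta1_{[1,2]}$ on $A\times[1,\infty)$ and to $(1-\eta)\xi^j$ elsewhere. In the limit it gives
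$$
K(x)\ge(1-\eta)^\alpha K(x)+\eta^\alpha\,\E\Big[1_A\int_1^2Z_tdt\Big].
$$
Since $\alpha<1$, this is false for small $\eta$.

\smallskip\textbf{Step 3.} Choose $h>0$ such that $g$ varies by less than $g^*/4$ on intervals of length $h$. Let $\pi_u=-\varepsilon\bar s\,1_A1_{[1,1+h]}(u)$. This portfolio holds the fraction $\varepsilon$ of wealth in bonds on $A\times[1,1+h]$. The process $\Gamma$ vanishes outside $A\times[1,\infty)$, and on $A$,
$$
\Gamma_{1+t}\ge\varepsilon\alpha^2\int_0^{t\wedge h}g(t-u)\,du-\varepsilon^2h|\bar s|^2 .
$$
If $g(t)>g^*/2$, then $t>h$ because $g(0)=0$, and the integral is at least $hg^*/4$. For all $t$ it is at least $-h\sup|g|$.

Use the plan $\xi^j$ evaluated along the path of $\tilde W$. Since $\tilde W=W$ on $[0,1]$, the event $A$ is the same functional of either path. From \eqref{girs} and $\e^\Gamma\ge1+\Gamma$, this strategy earns at least
$$
J(\xi^j,0)+\varepsilon\alpha^2h\Big(\tfrac14g^*|\mu_{\xi^j}|-2\sup|g|\,\mu_{\xi^j}(g\le g^*/2)\Big)-\varepsilon^2h|\bar s|^2K(x).
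$$
By \eqref{up} and \eqref{low}, the lower limit of this expression is at least
$$
K(x)+\varepsilon\alpha^2hc_3\Upsilon_0-\varepsilon^2h|\bar s|^2K(x),
$$
which exceeds $K(x)$ for small $\varepsilon$. $_\square$

\section{Models with infinite value function}

We keep the model \eqref{ou}. Let $\Pi$ be the metric projection on the closed convex cone generated by the vectors $-s(T)$, $T>0$. Put
$$
\gamma_A=\alpha\,a\cdot D_\infty+\frac{\alpha^2}{2}|s_\infty|^2,\qquad
\gamma_+=\gamma_A+\frac{\alpha^3}{2(1-\alpha)}|\Pi s_\infty|^2 .
$$
The number $\gamma_A$ is the familiar growth rate of $\E\,\e^{\alpha\int_0^tr_sds}$. Our interest is in the gap $\gamma_+-\gamma_A$, which is positive exactly when $s(T)\cdot s_\infty<0$ for some $T$.

\begin{theorem}\label{t-inf}
In the model \eqref{ou}, $K(x)<\infty$ if and only if $\gamma>\gamma_A$. Moreover, $K_+(x)<\infty$ if $\gamma>\gamma_+$, and $K_+(x)=\infty$ if $\gamma<\gamma_+$.
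\end{theorem}

\noindent\textbf{Proof} For constant vectors $\pi$ and $\nu$, formula \eqref{intr} and the exponential convergence of $D$ give
$$
\begin{aligned}
\log\E^xZ_tM_t^\alpha&=\big(\gamma_A-\gamma+\alpha^2s_\infty\cdot\pi-\tfrac12\alpha(1-\alpha)|\pi|^2\big)t+O(1),\\
\log\E^xZ_t^q\mathcal E_t^{-\alpha q}&=q\big(\gamma_A-\gamma+\tfrac12\alpha q|\nu-\alpha s_\infty|^2\big)t+O(1).
\end{aligned}
$$

If the first slope is non-negative, the plan $\xi=T^{-1}1_{[0,T]}$ earns at least a constant times $T^{1-\alpha}$, so the value is infinite. For Problem A take $\pi=0$. For Problem C$_+$, note that the constant long-only vectors $\pi$ are dense in the cone. Over the cone, the slope attains its maximum $\gamma_+-\gamma$ at $\pi=\alpha q\,\Pi s_\infty$.

For finiteness apply Lemma \ref{l-dual}. In Problem A take $\nu=\alpha s_\infty$. In Problem C$_+$ take $\nu=\alpha(s_\infty-\Pi s_\infty)$, whose inner product with every element of the cone is non-positive. $_\square$

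\begin{remark}
Let $r$ be the sum of two Ornstein--Uhlenbeck processes with speeds $b_1,b_2>0$, volatilities $\sigma_1,\sigma_2>0$ and correlation $\varrho$. Then
$$
s(T)=\sum_{j=1}^2\sigma_j\frac{1-\e^{-b_jT}}{b_j}\,e_j,
$$
where $e_1,e_2$ are unit vectors with $e_1\cdot e_2=\varrho$. The ratio of the two coefficients is monotone in $T$. So the closed cone generated by the $s(T)$ is generated by $s'(0)$ and $s_\infty$. The condition in Theorem \ref{t-gauss} $i)$ becomes $s'(0)\cdot s_\infty\ge0$, that is,
$$
\varrho\ge-\frac{b_2\sigma_1^2+b_1\sigma_2^2}{(b_1+b_2)\sigma_1\sigma_2}.
$$
For $b_1=25b_2$ and $\sigma_1=5\sigma_2$ this reads $\varrho\ge-5/13$. When the condition holds, Problem C$_+$ reduces to Problem A for all $\alpha$ and $\gamma$. When it fails, $\gamma_+>\gamma_A$. For $\gamma$ strictly between them, Problem A has a finite value and Problem C$_+$ an infinite one.
\end{remark}

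\end{document}
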